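# FINITE TOPOLOGICAL SCANS: SHARP WORST-CASE ERROR *with* THE BEST POSSIBLE ALIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Circular topological transforms align a shape by an equivariant frame and then evaluate a directional transform along a fixed list of directions. Sufficiently fine lists separate any given pair of shapes. We ask how accurate one list can be on all shapes at once, when the centring, the frame and the list are chosen as well as possible. We fix $n\ge2$, consider shapes that fit in a unit ball of $\mathbb R^n$, and sample the persistent homology, Betti curve or Euler characteristic transform at $D$ directions and $T\ge2$ height levels. Error is measured in Hausdorff distance modulo proper rigid motions. For point clouds, geometric graphs and simplicial complexes with any number of vertices, the optimal worst-case error is $\Theta((\log DT)^{-1/n})$. For convex bodies it is $\Theta(((D+\log T)\log T)^{-1/(n-1)})$, provided $T^{n-1}\ge D\log D$. Thus, with polynomially many levels, the best frame saves exactly a logarithmic factor in the number of directions needed for convex bodies. The lower bounds hold for every alignment, including discontinuous ones. The upper bounds are existence results.

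## 1 INTRODUCTION

Point clouds, geometric graphs and solids can be encoded by sweeping them with hyperplanes and recording how their topology changes. The persistent homology transform (PHT), Betti curve transform (BCT) and Euler characteristic transform (ECT) arise in this way. Each determines a simplicial complex when all directions are used (Turner et al., 2014; Ghrist et al., 2018; Curry et al., 2022).

The *circle method* of Anonymous (2027) makes these transforms invariant under proper rigid motions while retaining chirality. It centres the shape, selects a frame, and reads a fixed list of directions in that frame. Theorem 4.11 of that paper shows that equidistributed lists eventually separate any two given orbits. Its Remark B.8 raises the question of a bound independent of the input, and its conclusion asks whether better placed directions could reduce the cost. We answer the finite-precision form of both questions.

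A frame can help in two ways. It can turn the shape so that important features face the sampled directions. It can also store information about the shape in the choice of pose. A lower bound for the method must allow for both.

**Where current lower bounds fall short.** A nearly flat vertex can be hidden from a given set of directions (Fasy et al., 2024; 2025). This argument compares shapes in a common coordinate system. A frame may react to the hidden vertex and turn it into view, so the argument does not apply to arbitrary frames.

**Where current upper bounds fall short.** The finite bound of Curry et al. (2022) requires geometric restrictions and chooses directions individually for each shape. For convex bodies, $D$ fixed directions give error of order $D^{-1/(n-1)}$ (see Kamenev, 2018), and $D$ individually chosen directions give $D^{-2/(n-1)}$ (Dudley, 1974). A rigid list in a moving frame lies between these two models. To our knowledge, its rate had not been determined.

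| **No Frame Sees Everything (Section 3)** | |
|---|---|
| Lower bound on convex polytopes | **Theorem 3.1** |
| Lower bound on point clouds | **Theorem 3.2** |
| **Optimal Scans (Section 4)** | |
| A rotation saves a logarithmic factor on convex bodies | **Theorem 4.2** |
| Levels can replace directions on convex bodies | **Theorem 4.4** |
| The bounds match | **Theorem 4.6** |

Figure 1: Guide to the results.

**Contributions.** Figure 1 lists the main statements, and Appendix B contains the proofs.

**(1) Limits for general shapes.** With the best alignment, accuracy $\varepsilon$ on all point clouds, graphs or complexes in a unit ball takes $DT=\exp(\Theta(\varepsilon^{-n}))$ samples.

**(2) The value of a frame.** On convex bodies we find the optimal error, up to constants, whenever $T^{n-1}\ge D\log D$. If $T$ is at least a large multiple of $1/\varepsilon$ and at most polynomial in $1/\varepsilon$, then $\Theta(\varepsilon^{-(n-1)}/\log(1/\varepsilon))$ directions are necessary and sufficient.

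**(3) Polytope approximation.** Circumscribed polytopes whose $D$ facet normals are prescribed up to a common rotation have optimal worst-case error $\Theta((D\log D)^{-1/(n-1)})$.

## 2 BACKGROUND AND PRELIMINARIES

Fix $n\ge2$ and put $d=n-1$. Let $B$ be the closed unit ball and $\mu$ the uniform probability measure on $S^d$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $n$. Throughout, $D\ge1$ and $T\ge2$ are integers.

The support function of a compact convex set is $h_K(p)=\max_{x\in K}p\cdot x$. The Hausdorff distance between two such sets satisfies $d_H(K,K')=\max_{S^d}|h_K-h_{K'}|$.

**Definition 2.1.** All **shapes** are non-empty, compact, and contained in some ball of radius one. We write $\mathcal S^{\rm pt}\subset\mathcal S^{\rm graph}\subset\mathcal S^\Delta$ for the finite point clouds, embedded graphs and embedded simplicial complexes. We write $\mathcal S^{\rm conv}$ for the convex shapes, which we call convex bodies. Set
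$$\delta(X,Y)=\min_{g\in \mathrm{SE}(n)}d_H(X,gY).$$

**Definition 2.2.** A **pose map** $\pi$ assigns to each shape $X$ a copy $\pi(X)\in\mathrm{SE}(n)\cdot X$, with $\pi(gX)=\pi(X)$ for all $g\in\mathrm{SE}(n)$. No regularity is required.

**Example 2.3.** In the circle method, an equivariant centre and frame give a pose map: move the centre to the origin and rotate the frame to the standard basis. The descriptor is the transform of $\pi(X)$ in fixed directions (Anonymous, 2027, Lemma B.2). Conversely, on shapes without symmetry, every pose map comes from an $\mathrm{SE}(n)$-equivariant centre and frame. Every finite set of directions lies on finitely many circles, so we allow arbitrary sets.

**Definition 2.4.** A **$(D,T)$-scan** consists of at most $D$ directions $P\subset S^d$ and at most $T$ levels $\Lambda\subset\mathbb R$. For each $p\in P$, the output $\operatorname{Scan}(X)$ records the persistence modules, the Betti numbers or the Euler characteristics of the filtration
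$$\big(\{x\in X:p\cdot x\ge\lambda\}\big)_{\lambda\in\Lambda}.$$

Our results on scans hold for all three read-outs. Sublevel sets are obtained by negating $P$ and $\Lambda$. For a convex body, each read-out is equivalent to knowing which inequalities $h_X(p)\ge\lambda$ hold. For a point cloud, each is equivalent to the number of points in every sampled halfspace.

**Definition 2.5.** The **descriptor** of $X$ is $\operatorname{Scan}(\pi(X))$. Its **error** on a class $\mathcal S$ is the supremum of $\delta(X,Y)$ over pairs $X,Y\in\mathcal S$ with equal descriptors. We write $E_{\mathcal S}(D,T)$ for the infimum of this error over all pose maps and all $(D,T)$-scans.

Some limit on precision is needed. There are only continuum many orbits, so an unrestricted pose map could store the entire orbit in one exact height.

## 3 NO FRAME SEES EVERYTHING

Both lower bounds use shapes with $k$ optional features, arranged so that every pose conceals most of them. The pose can convey only $O(\log DT)$ further bits. We therefore take $k$ to be a large multiple of $\log DT$.

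### 3.1 Convex Polytopes

Here the features are low pyramids on facets with random normals.

**Theorem 3.1.** Let $b=\log(DT)$. For every pose map and every $(D,T)$-scan, there are convex polytopes $X,Y\subset B$, with at most $Cb$ vertices and equal descriptors, such that
$$\delta(X,Y)\ge c\,\big((D+b)\,b\big)^{-1/d}.$$

### 3.2 Point Clouds

Here the features are isolated points. Their contributions to the scan are masked by random fluctuations of a surrounding cloud.

**Theorem 3.2.** For every pose map and every $(D,T)$-scan, there are point clouds $X,Y\subset B$, with at most $(DT)^C$ points and equal descriptors, such that
$$\delta(X,Y)\ge c\,(\log DT)^{-1/n}.$$

The shapes in both proofs have no non-trivial symmetry. The theorems therefore apply also to frames defined only on such shapes. They have the following consequence for diagrams with exact coordinates.

**Corollary 3.3.** Suppose $\pi$ places every shape in $2B$, as it does whenever the centre lies in the convex hull. Let $|P|\le D$, $0<\eta\le1/2$ and $b=\log(D/\eta)$. There are two convex polytopes with $\delta\ge c((D+b)b)^{-1/d}$ whose posed persistence diagrams are within bottleneck distance $\eta$ in every direction of $P$. The same holds for two point clouds with $\delta\ge cb^{-1/n}$.

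## 4 OPTIMAL SCANS

**Motivating Example.** The following heuristic explains the logarithm. Take a polygon with $k$ edges of length about $1/k$. A bump of height $\varepsilon$ on an edge is visible from an arc of directions of length about $k\varepsilon$. If $Dk\varepsilon\approx1$, a random list meets all $k$ arcs with probability $e^{-\Theta(k)}$. A frame can try about $1/\varepsilon$ rotations, so it should succeed up to $k\approx\log(1/\varepsilon)$.

A general convex body has features of many sizes and aspect ratios. The next lemma controls all of them by one sum. A *spherical simplex* is the radial projection of a $d$-simplex lying in a hyperplane that avoids the origin.

**Lemma 4.1 (Witnesses).** There is $C_0\ge1$ with the following property. For each $0<t\le1$ there is a family $\mathcal F_t$ of at most $(C/t)^C$ spherical simplices. For every convex body $K\subset B$, the sphere has a finite cover by **regions** $R$, each with a non-empty set of **witnesses** $\mathcal W_R\subset\mathcal F_t$, such that:

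1. $\sum_R\sum_{W\in\mathcal W_R}1/\mu(W)\le C_0t^{-d}$.

Moreover, for every non-empty compact convex $K'$, the difference $f=h_{K'}-h_K$ on $S^d$ satisfies:

2. If each witness of $R$ contains a point where $|f|\le t$, then $|f|\le C_0t$ on $R$.
3. The oscillation of $f$ on each region is at most $C_0t+\|f\|_\infty/10$.

Properties 2 and 3 survive a translation of $K$. They also survive a simultaneous rotation of $K$, the regions and the witnesses.

### 4.1 A Rotation Saves a Logarithm

**Theorem 4.2.** For every $0<t\le c$ there is a set $P\subset S^d$ with
$$|P|\le C\,\frac{t^{-d}}{\log(1/t)}$$
and the following property. Every convex body $K\subset B$ has a rotation $g\in\mathrm{SO}(n)$ such that, for all non-empty compact convex $K'$,
$$\max_{p\in P}|h_{K'}(p)-h_{gK}(p)|\le t\quad\Longrightarrow\quad d_H(K',gK)\le C_0t.$$

This construction uses only a rotation, and recovering the body requires no knowledge of the frame. It is enough to intersect the measured halfspaces. Write $K^P=\{x:p\cdot x\le h_K(p)\text{ for all }p\in P\}$.

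**Corollary 4.3.** For $D\ge n+1$, with $K$ ranging over convex bodies,
$$\inf_{|P|\le D}\ \sup_{K\subset B}\ \inf_{g\in\mathrm{SO}(n)}d_H\big(gK,(gK)^P\big)\asymp(D\log D)^{-1/d}.$$

### 4.2 Trading Levels for Directions

With more levels, the last digits of one height can describe the features that the directions miss.

**Theorem 4.4.** If $D\ge C$ and $D^8\le T\le e^D$, then $E_{\mathcal S^{\rm conv}}(D,T)\le C(D\log T)^{-1/d}$. The levels can be equally spaced. The pose is obtained from a representative in $B$ by a rotation and a translation of length at most $C(D\log T)^{-1/d}$.

In the extreme case the pose carries all the information.

**Proposition 4.5.** We have $E_{\mathcal S^\Delta}(D,T)\le C(\log DT)^{-1/n}$ and $E_{\mathcal S^{\rm conv}}(D,T)\le C(\log DT)^{-2/d}$.

This scheme merely encodes a label in a translation, which may be large. Theorem 3.2 shows that on general shapes no scheme has a better worst-case rate.

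### 4.3 Completeness versus Chirality

**Theorem 4.6 (Sharp rates).** For $\mathcal S\in\{\mathcal S^{\rm pt},\mathcal S^{\rm graph},\mathcal S^\Delta\}$ and all $D,T$,
$$E_{\mathcal S}(D,T)\asymp(\log DT)^{-1/n}.$$
If $T^{n-1}\ge D\log D$, then
$$E_{\mathcal S^{\rm conv}}(D,T)\asymp\big((D+\log T)\log T\big)^{-1/(n-1)}.$$
The second rate also holds for the class of convex polytopes.

Separating a shape from its own mirror image needs only a suitable rotation. Let $\sigma=\operatorname{diag}(1,\dots,1,-1)$.

**Proposition 4.7.** Let $n\ge3$, let $\Phi$ be the PHT, BCT or ECT with exact heights, and let $p\in S^d$ satisfy $0<|p_n|<1$. On chiral complexes there is a pose map, centred at the Chebyshev centre, such that $\pi(\sigma X)=\sigma\pi(X)$ and $\Phi(\pi(X))(p)\ne\Phi(\pi(\sigma X))(p)$.

The three-direction scan of Anonymous (2027) contains such a direction.

## 5 CONCLUSION

We determined how far the worst-case accuracy of the circle method can be improved by choosing its alignment and directions. On general complexes the error decays only logarithmically in the number of samples. On convex bodies with polynomially many levels, a frame saves a logarithm and leaves the exponent of fixed directions unchanged.

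We do not give efficient algorithms for the optimal poses, and we do not determine the convex rate when $T^{n-1}<D\log D$. Our hard instances grow with the scan. They leave room for better bounds on small molecules, where the circle method performs well experimentally.

# APPENDIX

## A RELATED WORK

**Sampling directional transforms.** Fasy et al. (2024) bound the size of direction sets that determine a given complex. They add a vertex that the sampled directions cannot detect, which is the device behind our pyramids. Fasy et al. (2025) quantify the Hausdorff error caused by a missed vertex. The masking in Theorem 3.2 is related to switching components in discrete tomography (see Alpers & Larman, 2015). In both of our lower bounds, the additional task is to defeat all poses simultaneously.

**Universal sets.** Alon et al. (2009) study small subsets of a finite group that contain a translate of every $k$-element set. The proof of Theorem 4.2 adapts their argument with a random set and disjoint translates. Our targets have unequal measures, and the sum in Lemma 4.1 takes the place of $k$.

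**Macbeath regions.** The sets $M(x)$ below are a version of Macbeath regions for convex functions, and their comparison property is standard. Arya et al. (2019) use polarity and the Mahler volume to bound the number of disjoint Macbeath regions of each size. Property 1 of Lemma 4.1 is a summed form of that estimate and rests on the same idea. We prove it directly, because adding their bounds over all sizes would lose a logarithm.

## B PROOFS

We use the following standard facts. For (F1) and (F2), see Matoušek (2002).

- **(F1)** Given $m\ge1$ affine functions $\ell_i$ on $\mathbb R^q$, there are at most $(2m)^q$ distinct sets $\{i:\ell_i(x)\ge0\}$.
- **(F2) John's theorem.** A compact convex $G\subset\mathbb R^d$ with interior satisfies $\xi+\mathcal E\subset G\subset\xi+d\mathcal E$ for some point $\xi$ and centred ellipsoid $\mathcal E$. Consequently $|M||M^\circ|\ge c$ for origin-symmetric such sets $M$, where $M^\circ$ is the polar and $|\cdot|$ denotes volume.
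- **(F3) Chernoff's bound.** If $k$ independent events have probabilities summing to at most $k/100$, then more than $k/10$ of them occur with probability at most $e^{-k/10}$.
- **(F4)** For $0<\alpha\le1/2$, some set of at most $C\alpha^{-1}\log(1/\alpha)$ points meets every spherical simplex of measure at least $\alpha$ (Haussler & Welzl, 1987).
- **(F5)** For increasing events in finitely many independent bits, the probability of the intersection is at least the product of the probabilities (Harris, 1960).
- **(F6)** Suppose changing any one of $m$ independent variables changes a function $Z$ of them by at most $w$. Then $\Pr[Z>\mathbb EZ+a]\le\exp(-2a^2/(mw^2))$ for $a>0$ (McDiarmid, 1989).
- **(F7)** For $0<\varepsilon\le1$, the convex bodies in $B$ can be covered by $\exp(C\varepsilon^{-d/2})$ Hausdorff balls of radius $\varepsilon$ (Bronshtein, 1976).

### B.1 Proofs in Section 3.1

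Put $q=n^2+n$. The **pattern** of $g\in\mathrm{SE}(n)$ on a finite set $V$ is the set of triples $(p,\lambda,v)\in P\times\Lambda\times V$ with $p\cdot gv\ge\lambda$. These inequalities are affine in the entries of $g$. By (F1),
$$\text{at most }(2DT|V|)^q\text{ patterns occur on }V.\tag{1}$$

**Lemma B.1.** Suppose the error on a family of shapes is at most $\varepsilon\le1$. Consider members that lie in $B$, share one descriptor, and are pairwise more than $3\varepsilon$ apart in $d_H$. There are at most $(C/\varepsilon)^q$ of them.

*Proof.* Fix one such member $X$. For each such $Y$, choose $g_Y\in\mathrm{SE}(n)$ with $d_H(X,g_YY)\le\varepsilon$. Its translation part has norm at most $3$. If $g_Y$ and $g_{Y'}$ differ by at most $\varepsilon$ on $B$, then $d_H(Y,Y')\le3\varepsilon$, so $Y=Y'$. A volume bound in $\mathbb R^q$ finishes the proof. □

*Proof of Theorem 3.1.* Set
$$k=\lceil Ab\rceil,\qquad r=c_1k^{-1/d},\qquad\varepsilon=c_2((D+k)k)^{-1/d},\qquad\theta=\frac{8d\varepsilon}{\sin r}.$$
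We choose $c_1$ small, then $c_2$ small, and finally $A$ large. Since $\log(DTk/\varepsilon)\le C(b+\log A)$, the last choice makes $k$ exceed any required constant multiple of $\log(DTk/\varepsilon)$.

**Step 1: normals that no rotation can expose.** Choose $k$ caps of radius $r$ whose centres are at least $4r$ apart. Pick $u_j$ uniformly in the $j$th cap, independently. For a fixed rotation $g$, the directions $u$ with $\angle(gu,P)<2\theta$ have measure at most $CD\theta^d$. The caps are disjoint, so
$$\sum_j\Pr[\angle(gu_j,P)<2\theta]\le CD\theta^d/r^d\le CD\varepsilon^dk^2\le k/100.$$

Apply (F3) and take a union bound over a $\theta$-net of $\mathrm{SO}(n)$ for the metric $\max_u\angle(gu,g'u)$. Such a net exists with at most $(C/\varepsilon)^q$ elements. We can therefore fix the $u_j$ so that, for **every** rotation $g$, the set
$$J(g)=\{j:\angle(gu_j,P)<\theta\}$$
has at most $k/10$ elements. For a rigid motion $g$, define $J(g)$ using its rotation part.

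**Step 2: the polytopes.** Let $F_j$ be a regular $d$-simplex with vertices in $\{x\in S^d:x\cdot u_j=\cos r\}$. Its centre is $(\cos r)u_j$ and its inradius is $(\sin r)/d$. Put $z_j=(\cos r+4\varepsilon)u_j$. This point lies in $B$, because $4\varepsilon\le4c_2k^{-2/d}\le1-\cos r$. For $s\subset\{1,\dots,k\}$, define
$$K_s=\operatorname{conv}\big(F_1\cup\dots\cup F_k\cup\{z_j:j\in s\}\big).$$

The $u_j$ are at least $2r$ apart. Hence $h_{K_s}(u_j)$ equals $\cos r+4\varepsilon$ if $j\in s$, and equals $\cos r$ otherwise. In particular,
$$d_H(K_s,K_{s'})>3\varepsilon\quad\text{for }s\ne s'.\tag{2}$$
If a unit vector $p$ makes an angle $\phi\ge\theta$ with $u_j$, then
$$h_{F_j}(p)-p\cdot z_j\ \ge\ \frac{\sin r}{d}\sin\phi-4\varepsilon\cos\phi\ >\ 0.\tag{3}$$

By compactness, (2) and the positivity in (3) survive a small perturbation of the $(n+1)k$ defining points within $B$. Perturb them so that all pairwise distances differ. A symmetry of $K_s$ then fixes every vertex. Since $K_s$ is full-dimensional, that symmetry is the identity.

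**Step 3: counting.** By (3), $gK_s$ and $gK_{s\cap J(g)}$ have equal support values on $P$. Thus $\operatorname{Scan}(gK_s)$ is determined by $s\cap J(g)$ and the pattern of $g$ on the defining points. At most $2^{k/2}$ subsets have size at most $k/10$.

If the error on the family $\{K_s\}$ were at most $\varepsilon$, then (1), (2) and Lemma B.1 would give
$$2^k\le2^{k/2}\,(CDTk/\varepsilon)^q.$$
This is false for large $A$. □

### B.2 Proofs in Section 3.2

Fix a small $\rho=\rho(n)>0$. Let $B_0,\dots,B_n$ be balls of radius $\rho$ about the vertices of a regular simplex with centre $0$ and circumradius $1/4$. We choose $\rho$ so that, for all $v_i\in B_i$, the convex hull of the $v_i$ contains $\rho B$ and each segment $[v_0,v_i]$ lies in the shell $\Omega=\frac12B\setminus3\rho B$.

Given affine functions $\ell_1,\dots,\ell_m$ with unit gradients, let $\zeta(x)=(\mathbf 1[\ell_i(x)\ge0])_i\in\mathbb Z^m$. Call $x$ **$\gamma$-clear** if $|\ell_i(x)|\ge\gamma$ for all $i$.

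**Lemma B.2.** Let $0<\gamma\le c/m$ and $\eta=c\gamma^3/m^3$. If $x\in\rho B$ is $\gamma$-clear, then $\zeta(x)$ is a signed sum of at most $3m$ vectors $\zeta(w)$, where each $w\in\Omega$ is $\eta$-clear.

*Proof.* Pick $v_i\in B_i$ uniformly and independently. With probability at least $3/4$, all of them are $\gamma$-clear.

Fix $i\ge1$ and two of the functions, $\ell$ and $\ell'$. Condition on $\gamma$-clear points $v_0,\dots,v_{i-1}$. Call the pair *distinguished at $i$* if some $z\in\{x,v_1,\dots,v_{i-1}\}$ is separated from $v_0$ by exactly one of $\ell,\ell'$. In that case
$$\psi=\ell(v_0)\ell'-\ell'(v_0)\ell$$
satisfies $\psi(v_0)=0$ and $|\psi(z)|\ge2\gamma^2$. Hence $|\nabla\psi|\ge2\gamma^2$ and $\Pr[|\psi(v_i)|\le a]\le Ca/\gamma^2$.

Take $a=c'\gamma^2/m^2$ with $c'$ small. A union bound lets us fix $\gamma$-clear points $v_i$ such that $|\psi(v_i)|>a$ for every $i$ and every pair distinguished at $i$.

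Parametrize $[v_0,v_i]$ by $[0,1]$. If both members of a distinguished pair vanish on this segment, their zero parameters differ by
$$\frac{|\psi(v_i)|}{|\ell(v_0)-\ell(v_i)|\,|\ell'(v_0)-\ell'(v_i)|}>a.$$
Since $v_0$ is $\gamma$-clear, the parameters of points that are not $\eta$-clear have measure at most $4m\eta/\gamma<a$. So an $\eta$-clear point lies between the two zeros.

Every function that separates $x$ from $v_0$ also separates some $v_i$ from $v_0$. Let $\mathcal A_i$ consist of those for which $i$ is the least such index. Among the functions vanishing on $[v_0,v_i]$, every member of $\mathcal A_i$ is distinguished at $i$ from every non-member.

Consequently, each maximal run of zeros from $\mathcal A_i$ along this segment lies between $\eta$-clear points $w,w'$ that enclose no other zero. The differences $\zeta(w')-\zeta(w)$, summed over all runs and all $i$, give $\zeta(x)-\zeta(v_0)$. There are at most $m$ runs, so at most $2m+1$ terms are needed. □

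*Proof of Theorem 3.2.* Enlarge the scan so that it has exactly $m=DT$ halfspaces. Put $k=\lceil A\log m\rceil$, $\varepsilon=c_1k^{-1/n}$ and $\gamma=c_2/m$, and take $\eta$ from Lemma B.2. Again we choose $c_1$, then $c_2$, then $A$.

**Step 1: a random cloud.** Choose $k$ cubes $Q_j\subset\rho B$ of the grid $\varepsilon\mathbb Z^n$, at mutual distances greater than $3\varepsilon$. Subdivide the grid into closed *cells* of side $\varepsilon/\lceil2\sqrt n/\eta\rceil$, so that each cell has diameter less than $\eta$.

Call a cell *outer* if it meets $\Omega$. Outer cells lie in $B$, at distance greater than $3\varepsilon$ from all the $Q_j$. Let $N$ be their number, and put $H=6mkN$.

Place an ordered list of $H$ candidate points inside every outer cell, and one candidate inside every cell of every $Q_j$. Choose the candidates in general position and with distinct pairwise distances, so that the clouds below have no symmetry. The set $V$ of candidates has size at most $(Cmk)^C$.

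Make the following choices uniformly and independently:

- a number $a_w\in\{1,\dots,H\}$ for each outer cell $w$;
- a candidate $x_j\in Q_j$ for each $j$;
- a subset $s\subset\{1,\dots,k\}$.

The cloud $X$ consists of the first $a_w$ candidates in each outer cell, together with the points $x_j$ for $j\in s$. Clouds with different sets $s$ are more than $3\varepsilon$ apart.

Suppose the error on these clouds is at most $\varepsilon$. For an output $y$, let $\mathcal L(y)$ be the collection of sets $s$ that occur in a cloud with descriptor $y$. Lemma B.1 gives $|\mathcal L(y)|\le(C/\varepsilon)^q$.

**Step 2: one fixed motion.** Fix $g\in\mathrm{SE}(n)$ and use the functions $x\mapsto p\cdot gx-\lambda$. Then $\operatorname{Scan}(gX)$ is equivalent to $\sum_{x\in X}\zeta(x)$. We claim that
$$\Pr\big[s\in\mathcal L(\operatorname{Scan}(gX))\big]\le e^{-k/10}+e\cdot2^{-9k/10}(C/\varepsilon)^q.\tag{4}$$

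Let $J$ be the set of indices $j$ for which $x_j$ is not $\gamma$-clear. The cell of such a point lies within $2\gamma$ of one of the $m$ hyperplanes. Hence $\mathbb E|J|\le Cm\gamma/\varepsilon^n\le k/100$. By (F3), $|J|\le k/10$ except with probability $e^{-k/10}$.

Condition on such a choice of the $x_j$, on $s\cap J$, and on $a_w$ for all outer cells on which $\zeta$ is not constant. The remaining variables are $s'=s\setminus J$ and a vector $a\in\{1,\dots,H\}^{N'}$, where $N'\le N$. They are uniform and independent.

An $\eta$-clear point of $\Omega$ lies in an outer cell on which $\zeta$ is constant. Lemma B.2 therefore gives integer vectors $v(s')$, with entries bounded by $3mk$ in absolute value, such that the output depends only on $a+v(s')$.

The map $(a,s')\mapsto(a+v(s'),s')$ is injective, and its first coordinate takes at most $(H+6mk)^{N'}$ values. For each of these values, at most $(C/\varepsilon)^q$ choices of $s'$ satisfy the event in (4). The conditional probability is thus at most
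$$(1+6mk/H)^{N}\,(C/\varepsilon)^q\,2^{-9k/10}.$$
Since $6mk/H=1/N$, this proves (4).

**Step 3: all motions.** The event in (4) depends on $g$ only through its pattern on $V$. Every cloud satisfies it for some $g$, namely a motion with $gX=\pi(X)$. Summing (4) over the patterns counted in (1) gives $1\le(Cmk)^Ce^{-k/10}$. This is false for large $A$. □

*Proof of Corollary 3.3.* Apply the two theorems with $\Lambda=\eta\mathbb Z\cap[-3,3]$. The diagrams of convex bodies and point clouds consist of infinite bars in degree zero. Equal scans imply equal numbers of births between consecutive levels. Matching births within each such interval costs at most $\eta$. □

### B.3 Proof of Lemma 4.1

The sphere is covered by the radial projections of the $2n$ facets of $[-1,1]^n$, so it suffices to treat one facet. Put $Q=[-1,1]^d$ and $\iota(x)=(x,1)$. On $2Q$, the map $x\mapsto\iota(x)/|\iota(x)|$ changes measure by bounded factors. Define
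$$F(x)=h_K(\iota(x))+t|x|^2,\qquad M(x)=\{y:F(x+y)+F(x-y)-2F(x)\le t\}.$$

The set $M(x)$ is convex and origin-symmetric. It lies in the unit ball and contains the ball of radius $t/4$. If $\ell$ is an affine function supporting $F$ at $x$, then
$$0\le F-\ell\le t\quad\text{on }x+M(x).\tag{5}$$

**Step 1: a cover.** Let $x'\in x+\frac12M(x)$ and $y\in\frac12M(x)$. By (5), the second difference of $F$ at $x'$ with increment $y$ is at most $2t$. It is convex in $y$ and vanishes at $0$, so $\frac14M(x)\subset M(x')$.

If $x'\in x+\frac18M(x)$, it follows that $x\in x'+\frac12M(x')$. Exchanging the two points gives
$$\tfrac14M(x)\subset M(x')\subset4M(x).\tag{6}$$

Let $\kappa\le1/2$ be a small constant, to be fixed in Step 3, and put $\kappa'=\kappa/17$. Choose a maximal family of points $x_j\in Q$ for which the sets $x_j+\kappa'M_j$ are disjoint, where $M_j=M(x_j)$. The family is finite by volume.

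For any $x\in Q$, the set $x+\kappa'M(x)$ meets some $x_j+\kappa'M_j$. Applying (6) twice at a common point gives $M(x)\subset16M_j$, and hence $x\in x_j+\kappa M_j$. We take the projections of the sets $x_j+\kappa M_j$ as the regions.

**Step 2: the sum of reciprocal volumes.** We show that
$$\sum_j1/|M_j|\le Ct^{-d}.\tag{7}$$
Consider the compact convex sets of slopes
$$G_j=\{\xi:F(x)\ge F(x_j)-t+\xi\cdot(x-x_j)\text{ for all }x\in\mathbb R^d\}.$$
Testing at unit distance from $x_j$ shows that they all lie in one ball of radius $C$.

Let $\ell_j$ support $F$ at $x_j$. For $y\in\partial M_j$, put $\psi(a)=(F-\ell_j)(x_j+ay)$. This function is convex and non-negative, with $\psi(0)=0$ and $\psi(1)+\psi(-1)=t$. It therefore dominates both $a\psi(1)-t$ and $-a\psi(-1)-t$.

By the Hahn–Banach theorem, these two minorants on a line extend to affine minorants of $F-\ell_j$ on $\mathbb R^d$. Adding $\ell_j$ gives slopes $\xi^\pm\in G_j$ with $(\xi^+-\xi^-)\cdot y=t$. Since $y\in\partial M_j$ was arbitrary, $G_j-G_j\supset tM_j^\circ$.

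By (F2), $G_j\supset\xi_j+\frac{t}{2d}M_j^\circ$ for some $\xi_j$. Put $N_j=\xi_j+\frac t{4d}M_j^\circ$, so that $|N_j|\ge ct^d/|M_j|$. To prove (7), it suffices to show that each slope $\xi$ belongs to at most $C$ of the sets $N_j$.

Fix $\xi$. Let $\varphi(x)=F(x)-\xi\cdot x$ and $Z=\{\varphi\le\min\varphi+3t\}$. If $\xi\in N_j$, then $\xi+\frac t{4d}M_j^\circ\subset G_j$, and so
$$\varphi(x)\ge\varphi(x_j)-t+\frac t{4d}\|x-x_j\|_{M_j},$$
where the norm has unit ball $M_j$. This gives $Z\subset x_j+16dM_j$ and $\varphi(x_j)\le\min\varphi+t$. For $y\in M_j$ we also have
$$\varphi(x_j+y)\le2\varphi(x_j)+t-\min\varphi\le\min\varphi+3t.$$
Thus the disjoint sets $x_j+\kappa'M_j$ with $\xi\in N_j$ all lie in $Z$. Each has volume at least $(\kappa'/16d)^d|Z|$, so there are at most $C$ of them.

**Step 3: witnesses.** Choose a $\frac1{20}$-net of $x_j+\frac9{10}M_j$ in the norm of $M_j$, with at most $C$ points. For each net point $z$, consider the points of the grid $\frac{t}{160\sqrt d}\mathbb Z^d$ that lie in $z+\frac1{20}M_j$. Their convex hull contains $z+\frac1{40}M_j$.

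A simplex of maximal volume on these grid points has volume at least $c|M_j|$, because their hull lies in a translate of $-d$ times that simplex. The projections of these simplices are the witnesses of the $j$th region. Let $\mathcal F_t$ consist of the projections of all non-degenerate grid simplices in $2Q$, over all $2n$ facets. Property 1 now follows from (7).

For a competitor $K'$, view $f$ as a function on the chart and set
$$\varphi(x)=h_{K'}(\iota(x))+t|x|^2-\ell_j(x).$$
This function is convex. By (5), it differs from $|\iota|f$ by at most $t$ on $x_j+M_j$.

Under the hypothesis of property 2, $|\varphi|\le Ct$ on a finite set $U$ with $x_j+\frac9{10}M_j\subset U+\frac1{10}M_j$. Comparing support functions gives $\operatorname{conv}U\supset x_j+\frac8{10}M_j$, so $\varphi\le Ct$ on this set. Choose $u\in U\cap(x_j+\frac1{10}M_j)$. For $x\in x_j+\frac12M_j$, convexity gives
$$\varphi(x)\ge2\varphi(u)-\varphi(2u-x)\ge-3Ct.$$
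This proves property 2.

Finally, $|\varphi|\le C(\|f\|_\infty+t)$ on $x_j+M_j$. By convexity, the oscillation of $\varphi$ on $x_j+\kappa M_j$ is at most $C\kappa(\|f\|_\infty+t)$. The oscillation of $1/|\iota|$ there is at most $2\kappa$. Hence the oscillation of $f$ is at most $2t+C\kappa(\|f\|_\infty+t)$, with $C$ independent of $\kappa$. Choosing $\kappa$ small proves property 3. □

### B.4 Proofs in Section 4.1

*Proof of Theorem 4.2.* Put $L=\log(1/t)$ and $\alpha=t^dL^2$. By (F4), a set $P_0$ of size at most $Ct^{-d}/L$ meets every spherical simplex of measure at least $\alpha$. This handles the large witnesses in every rotation.

Call a family $\mathcal W\subset\mathcal F_t$ *light* if its members have measure less than $\alpha$ and $\sum_{W\in\mathcal W}1/\mu(W)\le C_0t^{-d}$. A light family has at most $C_0L^2$ members, so there are at most $\exp(CL^3)$ light families.

Let $\Pi$ be a Poisson process on $S^d$ with intensity $\nu\mu$, where $\nu=8C_0t^{-d}/L$. We show that, with high probability, every light family has a rotation in which $\Pi$ meets all its members.

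Fix a light family $\mathcal W$. Its union $U$ has measure at most $C_0L^4t^d$. Choose $N=\lceil t^{-1/2}\rceil$ independent uniform rotations $g_i$, and put
$$W^{(i)}=g_iW\setminus\bigcup_{i'\ne i}g_{i'}U.$$
The expected measure removed from $g_iW$ is at most $N\mu(U)\mu(W)$.

Call $i$ *good* if $\mu(W^{(i)})\ge\mu(W)/2$ for every $W\in\mathcal W$. By Markov's inequality, $i$ fails to be good with probability at most $2N\mu(U)|\mathcal W|$. This is at most $1/2$ for small $t$. Fix rotations for which at least $N/2$ indices are good.

Let $\mathcal H_i$ be the event that $\Pi$ meets $W^{(i)}$ for all $W\in\mathcal W$. These events depend on disjoint parts of the sphere, so they are independent. Apply (F5) to the occupancy indicators of the atoms generated by the sets $W^{(i)}$. Using $1-e^{-x}\ge x/(1+x)\ge e^{-1/x}$, we find for good $i$ that
$$\Pr[\mathcal H_i]\ge\prod_W\big(1-e^{-\nu\mu(W)/2}\big)\ge\exp\Big(-\sum_W\frac2{\nu\mu(W)}\Big)\ge t^{1/4}.$$

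The probability that no $\mathcal H_i$ occurs is thus at most $\exp(-t^{-1/4}/2)$. Its sum over all light families tends to zero with $t$. Also $|\Pi|\le2\nu$ with probability at least $1/2$. Fix an outcome with both properties and set $P=P_0\cup\Pi$.

The witnesses of $K$ with measure less than $\alpha$ form a light family. Hence there is a rotation $g$ such that $P$ meets $gW$ for every witness $W$ of $K$. Property 2 of Lemma 4.1 finishes the proof. □

*Proof of Corollary 4.3.* For large $D$, apply Theorem 4.2 with $t=A(D\log D)^{-1/d}$ and $A$ large, so that $|P|\le D$. The set $(gK)^P\cap3B$ has the same support values on $P$ as $gK$. It therefore lies within $C_0t<1$ of $gK$, and by convexity it equals $(gK)^P$. For bounded $D$, use the normals of a regular simplex.

For the lower bound, use the construction of Theorem 3.1 with $T=2$. For every rotation $g$ there is an index $j\notin J(g)$. Then $gK_{\{j\}}\subset(gK_\emptyset)^P$, and (2) gives error greater than $3\varepsilon\asymp(D\log D)^{-1/d}$. □

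### B.5 Proofs in Section 4.2

*Proof of Theorem 4.4.* Put $t=A(D\log T)^{-1/d}$, where $A\ge1$ is a large constant. For large $D$ we have $D^{-2}\le t\le1$. Let $t_i=2^it$ for $0\le i\le I$, where $I$ is the largest index with $t_I\le1$.

**Step 1: the directions.** We find $P$ with $|P|\le D$ such that, for a uniform rotation $g$,
$$\Pr_g[P\cap gW=\emptyset]\le\frac C{D\mu(W)}\quad\text{for all }W\in\bigcup_i\mathcal F_{t_i}.\tag{8}$$
By (F4), at most $D/2$ points suffice to meet all spherical simplices of measure at least $\alpha=C(\log D)/D$. Add $m=\lfloor D/2\rfloor$ independent uniform points.

For $w=\mu(W)<\alpha$, let $Z_W$ be the Haar measure of the rotations $g$ for which these $m$ points miss $gW$. Then $\mathbb EZ_W=(1-w)^m\le1/(mw)$. Changing one point changes $Z_W$ by at most $w$, so (F6) gives
$$\Pr[Z_W>2/(mw)]\le\exp(-2/(m^3w^4))\le\exp(-cD/\log^4D).$$
There are at most $D^C$ simplices to consider. A union bound proves (8).

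**Step 2: the rotation.** For a convex body $K\subset B$, apply Lemma 4.1 at each scale $t_i$. Let $N_i(g)$ count the regions at that scale that have a witness $W$ with $P\cap gW=\emptyset$. Call these regions *missed*.

Property 1 and (8) give $\mathbb E_gN_i\le C2^{-i}t^{-d}/D$. Averaging $\sum_i(4/3)^iN_i$ over $g$ yields one rotation for which
$$N_i(g)\le(3/4)^i\beta\quad\text{for all }i,\qquad\text{where }\beta=Ct^{-d}/D=CA^{-d}\log T.$$
Call all translates of such a body $gK$ *well placed*, and equip them with the rotated regions and witnesses.

**Step 3: few bodies share the same coarse data.** The *coarse vector* of a body $K$ is $(\lfloor h_K(p)/t\rfloor)_{p\in P}$. We claim that the well-placed bodies in $2B$ with a given coarse vector can be split into at most $20^{4\beta}$ groups, each of Hausdorff diameter at most $10C_0t$.

Put $\tau_i=20C_0t_i$. The whole family has diameter at most $4\le\tau_I$. Suppose a group has diameter at most $\tau_i$, and fix a reference body $K$ in it. For any member $K'$, the function $f=h_{K'}-h_K$ satisfies $|f|\le t_i$ on $P$.

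Use the regions of $K$ at scale $t_i$. On a region that is not missed, property 2 gives $|f|\le\tau_i/20$. On a missed region, property 3 bounds the oscillation of $f$ by $3\tau_i/20$.

Fix one point in each missed region, and record which of $20$ equal subintervals of $[-\tau_i,\tau_i]$ contains the value of $f$ there. Two bodies with the same record are within $\tau_i/10+6\tau_i/20<\tau_i/2$ of each other. So the group splits into at most $20^{(3/4)^i\beta}$ groups of diameter at most $\tau_i/2$. Iterating for $i=I,\dots,0$ proves the claim.

**Step 4: recording the group.** Choose $A$ so that $M=\lceil20^{4\beta}\rceil\le2T^{1/4}$. For each coarse vector, label its groups by distinct residues modulo $M$. Set
$$\eta=\frac t{(D+1)(M+2)},\qquad\Lambda=\eta\mathbb Z\cap[-3,3].$$
Then $|\Lambda|\le CD^3T^{1/4}\le T$. Fix a direction $p_1\in P$.

For each orbit, choose a well-placed representative $K\subset B$ and consider $K_a=K+ap_1$ for $0<a<t$. Each entry of its coarse vector changes at most once as $a$ varies. The vector is therefore constant on an open interval of length $t/(D+1)=(M+2)\eta$.

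Pick $a_0$ in this interval, and let $\omega$ be the label of the group containing $K_{a_0}$. Since $h_{K_a}(p_1)=h_K(p_1)+a$, the interval contains an $a$ with
$$\lfloor h_{K_a}(p_1)/\eta\rfloor\equiv\omega\pmod M.$$
Define the pose of the orbit to be $K_a$.

The descriptor determines $\omega$. It also determines the coarse vector, because $t/\eta$ is an integer. Two orbits with equal descriptors therefore have representatives in the same group, and the error is at most $10C_0t$. □

*Proof of Proposition 4.5.* Put $N=\max(D,T)$, so that $\log N\asymp\log DT$. Suppose the members of the class that lie in $B$ are covered by $N$ Hausdorff balls of radius $\varepsilon$. Label each orbit by the index $i$ of a ball containing one of its representatives. If the descriptor reveals $i$, the error is at most $2\varepsilon$.

If $N=T$, use one direction $p$ and the levels $1/T,2/T,\dots,1$. For a complex, first rotate it so that its highest point is unique. Translate the shape so that its maximal height is $i/T$. This is then the highest level with non-zero Euler characteristic.

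If $N=D$, use distinct directions $p_1,\dots,p_D$ and one large level $\lambda$. Place a highest point in direction $p_i$ at $\lambda p_i$, again making it unique for a complex. The $i$th slice has Euler characteristic one. All other slices are empty once $\lambda\,p_i\cdot p_j+2<\lambda$ for all $i\ne j$.

Rounding to a grid shows that $\exp(C\varepsilon^{-n})$ balls cover all non-empty compact subsets of $B$. For convex bodies, use (F7). Solving for $\varepsilon$ gives both bounds when $N$ is large. For bounded $N$ they follow from $\delta\le2$. □

### B.6 Proofs in Section 4.3

*Proof of Theorem 4.6.* The first rate follows from Theorem 3.2 and Proposition 4.5.

For the second, $T^d\ge D\log D$ implies $\log DT\asymp\log T$, so Theorem 3.1 gives the lower bound. If $D$ is bounded or $\log T\ge D$, Proposition 4.5 gives the upper bound. If $D$ is large and $D^8\le T\le e^D$, Theorem 4.4 gives it.

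It remains to treat large $D$ with $T<D^8$. Apply Theorem 4.2 with $t=A(D\log D)^{-1/d}$, and take the levels $t\mathbb Z\cap[-2,2]$. For large $A$ there are at most $D$ directions and at most $4T/A+1\le T$ levels. Pose each orbit as the body $gK$ supplied by that theorem. Equal descriptors force the support values to agree within $t$ on $P$, so the error is at most $C_0t$. This is the required bound, because $\log T\le8\log D$.

The lower bound uses only polytopes, and the upper bounds restrict to them. □

*Proof of Proposition 4.7.* Centre a chiral complex $X$ at its Chebyshev centre. Suppose that $\Phi(gX)(p)=\Phi(gX)(\sigma p)$ for every rotation $g$.

The angle between $p$ and $\sigma p$ lies in $(0,\pi)$. For $n\ge3$, rotations act transitively on ordered pairs of directions at this angle, and any two directions are joined by a chain of such pairs. Hence $\Phi(X)$ is constant on the sphere. Then $\Phi(\sigma X)=\Phi(X)$, and injectivity gives $\sigma X=X$, a contradiction.

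So some rotation $g$ makes the two values differ. For one orbit in each mirror pair, choose such a rotation and set $\pi(X)=gX$ and $\pi(\sigma X)=\sigma gX$. The claim follows from $\Phi(\sigma gX)(p)=\Phi(gX)(\sigma p)$. □
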